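\documentclass{article}
\usepackage{a4wide,amsfonts,amsmath,amsthm}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\i}{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A nonnegative rank one perturbation can destabilize a symmetric singular M-matrix; how many unstable eigenvalues can it create?}
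\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a symmetric singular M-matrix with a simple zero eigenvalue and smallest nonzero eigenvalue $\tau$, and let $v,w$ be nonnegative vectors with $|v|\,|w|\le K\tau$. The number of eigenvalues of $A+vw^T$ in the closed left half plane is shown to be bounded in terms of $K$ alone, whatever the order of $A$. As $K\to\infty$, the best possible bound is asymptotic to $\frac{\sqrt2}{3\pi}(\log K)^{3/2}(\log\log K)^{1/2}$. Without the sign condition on the vectors, the number can be as large as a constant times $\sqrt K$.
\end{abstract}

\section{Introduction}

\subsection{Problem formulation}
Let $H\in\R^{n\times n}$, $n\ge2$, be symmetric and nonnegative, and suppose that its spectral radius $\rho(H)$ is a simple eigenvalue. Then $A=\rho(H)I-H$ is a symmetric singular M-matrix. Let $\tau$ be its smallest nonzero eigenvalue. If $v,w\in\R^n$ are nonnegative, we call $(A,v,w)$ an \emph{admissible triple}. An eigenvalue $\lambda$ of $A+vw^T$ is called \emph{unstable} if $\Re\lambda\le0$.

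\begin{problem}\label{prob:main}
Let $N(K)$ be the supremum of the number of unstable eigenvalues of $A+vw^T$, over the admissible triples of all orders with $|v|\,|w|\le K\tau$.
\begin{itemize}
\item[(i)] Is $N(K)$ finite?
\item[(ii)] If so, how fast does it grow with $K$?
\end{itemize}
\end{problem}

Our main result, Theorem~\ref{thm:main}, states that $N(K)$ is finite and that
\begin{equation}\label{eq:main}
N(K)=\Big(\frac{\sqrt2}{3\pi}+o(1)\Big)(\log K)^{3/2}(\log\log K)^{1/2}\qquad(K\to\infty).
\end{equation}
The problem comes from a stability criterion of Bierkens and Ran \cite{BR}, recalled in Section~\ref{sec:origin}. In Section~\ref{sec:obs} we translate it into a question about zeros of analytic functions, and in Section~\ref{sec:small} we treat the elementary case of small perturbations. The upper bound in \eqref{eq:main} is proved in Section~\ref{sec:upper}, and matching examples are constructed in Section~\ref{sec:lower}. Section~\ref{sec:signs} shows that nonnegativity of the vectors is essential.

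Earlier work on these matrices concerns the location of the eigenvalues. Anehila and Ran \cite{AR} disproved, in dimension four and higher, the conjecture of \cite{BR} that $A+tvw^T$ is stable for large $t$, where $A$ need not be symmetric. Ran and Wojtylak \cite{RW} describe the eigenvalue curves of such families for a fixed matrix. Counting eigenvalues by applying Jensen's formula to a perturbation determinant is a standard method for non-selfadjoint operators; see \cite{DHK,Han}. Comparing a function on a ray with its values on the positive axis is familiar from the theory of polynomials with positive coefficients \cite{BE}. We need such a comparison slightly beyond the imaginary axis. We derive it from the two-point inequality that underlies the theorem of Liskevich and Perel'muter \cite{LP} on the $L^p$-analyticity of symmetric submarkovian semigroups. We know of no earlier polylogarithmic bound for $N(K)$.

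\subsection{Notation and definitions}
We write $|\cdot|$ for the euclidean norm and $t_+=\max(t,0)$. Inequalities between vectors or matrices are entrywise. Eigenvalues and zeros are counted with algebraic multiplicity, and square roots are principal. A matrix is \emph{strictly positive stable} if it has no unstable eigenvalue. A \emph{symmetric M-matrix} is a real positive semidefinite matrix with nonpositive off-diagonal entries. For such a matrix $(rI+A)^{-1}\ge0$ for all $r>0$, by the Neumann series. We put $\Omega=\C\setminus(-\infty,0]$.

\subsection{Origin of the problem: a spectral gap criterion}\label{sec:origin}
For an admissible triple with $v,w\ne0$, let $z\ge0$ be the unit vector with $Az=0$, and put
\[
\alpha=\frac{(v^Tz)(w^Tz)}{|v|\,|w|}.
\]
By \cite[Theorem 2.7 (vi)]{BR}, the matrix $A+vw^T$ is strictly positive stable if $0<\alpha<1$ and
\begin{equation}\label{eq:BR}
|v|\,|w|<2\tau\sqrt{\alpha/(1-\alpha)}.
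\end{equation}
Conjecture 2.16 of \cite{BR} would imply that for $v,w>0$ no restriction on $|v|\,|w|/\tau$ is needed. An elementary example shows that some restriction is needed.

\begin{example}\label{ex:path}
Let $A$ be the Laplacian of the path on three vertices, with eigenvalues $0,1,3$, and let $v=te_1$, $w=e_3$. Then $\det(sI+A+vw^T)=s(s+1)(s+3)+t$. For $t>12$ this polynomial has two roots in the open right half plane. This persists when $v$ and $w$ are made positive by a small perturbation.
\end{example}

Problem~\ref{prob:main} asks how much the ratio $|v|\,|w|/\tau$ still controls once stability is lost.

\subsection{General observations}\label{sec:obs}
Let $A$ be a symmetric M-matrix, singular or not, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $z_1,\dots,z_n$. For $v,w\ge0$ put $c_k=(w^Tz_k)(z_k^Tv)$ and
\[
g(s)=w^T(sI+A)^{-1}v=\sum_k\frac{c_k}{s+\lambda_k},\qquad f(s)=1+g(s).
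\]
Then $\sum_k|c_k|\le|v|\,|w|$ and
\begin{equation}\label{eq:det}
\det(sI+A+vw^T)=f(s)\det(sI+A).
\end{equation}
If $|v|\,|w|\le K$, then
\begin{equation}\label{eq:G}\tag{G}
g\text{ is analytic on }\Omega,\qquad g(r)\ge0\text{ for }r>0,\qquad |g(s)|\le\frac{K}{\dist(s,(-\infty,0])}.
\end{equation}
Moreover $g$ is nonincreasing on $(0,\infty)$, since $g'(r)=-w^T(rI+A)^{-2}v$.

\begin{observation}\label{obs:small}
For an admissible triple, the unstable eigenvalues are the numbers $-s$, where $s$ runs through the zeros of $sf(s)$ with $\Re s\ge0$. If $\tau=1$, $K\ge2$ and $|v|\,|w|\le K$, then all these zeros satisfy $|s|\le K$, and at most $C\log K$ of them satisfy $|s|\le1$. Here $C$ is an absolute constant.
\end{observation}

\begin{proof}
The first statement follows from \eqref{eq:det}, and the bound $|s|\le K$ from \eqref{eq:G}. On the disc $|s-1|\le3/2$ the function $sf(s)$ is analytic and bounded by $5K+5/2$, and its value at the centre is at least $1$. By Jensen's formula it has $O(\log K)$ zeros in $|s-1|\le\sqrt2$. This disc contains all $s$ with $|s|\le1$ and $\Re s\ge0$.
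\end{proof}

\subsection{Small perturbations}\label{sec:small}
For nonnegative vectors, a multiplier of Popov type improves \eqref{eq:BR}. The resulting threshold does not tend to zero with $\alpha$, and it is infinite for $\alpha\ge1/2$.

\begin{proposition}\label{prop:small}
If $(A,v,w)$ is admissible, $\alpha>0$ and $(1-2\alpha)|v|\,|w|<2\tau$, then $A+vw^T$ is strictly positive stable.
\end{proposition}

\begin{proof}
We have $c_1=\alpha|v|\,|w|>0$, so $sf(s)$ does not vanish at $0$. Since $\sum_kc_k=w^Tv\ge0$, the negative $c_k$ have sum at least $-|v|\,|w|/2$. Let $\Re s\ge0$, $s\neq0$. Then $\Re\frac{s+\tau}{s}\ge1$, and $0\le\Re\frac{s+\tau}{s+\lambda_k}\le1$ for $k\ge2$. Hence
\[
\Re\big((s+\tau)f(s)\big)\ge\tau+(\alpha-\tfrac12)|v|\,|w|>0.\qedhere
\]
\end{proof}

\section{Large perturbations}

\begin{theorem}\label{thm:main}
Put $\Phi(K)=\frac{\sqrt2}{3\pi}(\log K)^{3/2}(\log\log K)^{1/2}$. For every $\eta>0$ there is a $K_0$ such that the following hold for all $K\ge K_0$.
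\begin{itemize}
\item[(i)] For every admissible triple, of any order, with $|v|\,|w|\le K\tau$, the matrix $A+vw^T$ has at most $(1+\eta)\Phi(K)$ eigenvalues in the closed left half plane.
\item[(ii)] There is an admissible triple with $H>0$, $v>0$, $w>0$ and $|v|\,|w|\le K\tau$ for which $A+vw^T$ has at least $(1-\eta)\Phi(K)$ eigenvalues in the open left half plane.
\end{itemize}
In particular $N(K)$ is finite for all $K$, and \eqref{eq:main} holds.
\end{theorem}

The proof takes several lemmas. Throughout, $L$ is a large parameter, $x$ is a real variable, and
\[
\Lambda=\log L,\qquad\delta=\sqrt{\Lambda/L},\qquad\xi=x/L.
\]
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $L\to\infty$, and $c$ denotes positive constants. They may depend on a fixed number $\eps$ and on fixed cutoff functions, and are uniform in everything else. For $g$ satisfying \eqref{eq:G} and $f=1+g$, put
\[
U(x,y)=\log|f(e^{x+\i y})|\quad(|y|<\pi),\qquad M(x)=U(x,0)\ge0 .
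\]
The function $U$ is subharmonic and even in $y$. Both parts of the theorem use the following smoothed form of Littlewood's counting lemma.

\begin{lemma}\label{lem:count}
Let $q\ge0$ be a fixed smooth function with compact support in $(-1,2)$. Let $\theta$ be smooth near this support, with $1\le\theta\le2$ and $|\theta'|,|\theta''|\le1$ there. If $g$ satisfies \eqref{eq:G} with $K\le e^{2L}$, then
\[
\pi\sum q(\xi)\big(\theta(\xi)-|y|\big)_+=\int q(\xi)\Big[\Big(1+\frac{\theta'(\xi)^2}{L^2}\Big)U(x,\theta(\xi))-M(x)\Big]dx+O(1),
\]
where the sum is over the zeros $e^{x+\i y}$ of $f$ with $|y|<\pi$.
\end{lemma}

\begin{proof}
Let $\psi(x,y)=q(\xi)(\theta(\xi)-|y|)_+$. Its distributional Laplacian is the sum of the following measures:
\begin{itemize}
\item $q\,(1+\theta'^2/L^2)\,dx$ on each of the curves $y=\pm\theta(\xi)$;
\item $-2q\,dx$ on the line $y=0$;
\item $L^{-2}\big((q\theta)''-q''|y|\big)\,dx\,dy$ on the region $|y|<\theta(\xi)$.
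\end{itemize}
The measure $\Delta U$ has mass $2\pi$ at each zero. We have $\int\psi\,\Delta U=\int U\,\Delta\psi$, as one sees by mollifying $U$; its logarithmic singularities are integrable for all these measures. After division by $2$ this is the asserted identity, provided that the integral of $|U|$ over $[-L,2L]\times[-2,2]$ is $O(L^2)$.

This rectangle is covered by $O(L)$ discs of radius $3$ with centres $(x_0,0)$, $x_0\ge-L$. On each of them $U_+=O(L)$ by \eqref{eq:G}, while the mean of $U$ is at least $M(x_0)\ge0$. So $\iint|U|\le2\iint U_+=O(L)$ on each disc.
\end{proof}

\subsection{The upper bound}\label{sec:upper}
The next lemma combines symmetry with the sign pattern. What matters is that the exponent of $K$ is quadratic in the small angle $\varphi$.

\begin{lemma}\label{lem:key}
Let $A$ be a symmetric M-matrix, $v,w\ge0$ and $|v|\,|w|\le K$. Let $r>0$ and $0<\varphi<\pi/2$. If $\Re\big(e^{-\i\varphi}(s-r)\big)\ge0$, then
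\[
|g(s)|\le\frac1{\cos\varphi}\,g(r)^{\cos\varphi}\,(K/r)^{1-\cos\varphi}.
\]
\end{lemma}

\begin{proof}
Put $b=\tan^2(\varphi/2)\in(0,1)$, so that $\cos\varphi=(1-b)/(1+b)$. Let $F(\zeta)=|\zeta|^{b-1}\zeta$, with $F(0)=0$. We first recall the proof of the two-point inequality behind \cite{LP}:
\begin{equation}\label{eq:two}
\Re\Big(e^{-\i\varphi}(\zeta-\zeta')\overline{(F(\zeta)-F(\zeta'))}\Big)\ge0\qquad(\zeta,\zeta'\in\C).
\end{equation}
The derivative of $F$ at $\zeta\ne0$ in the direction $h$ is
\[
dF(h)=|\zeta|^{b-1}\Big(\frac{1+b}2\,h-\frac{1-b}2\,\frac{\zeta}{\bar\zeta}\,\bar h\Big).
\]
Hence $\Re\big(e^{-\i\varphi}h\,\overline{dF(h)}\big)\ge|\zeta|^{b-1}|h|^2\big(\frac{1+b}2\cos\varphi-\frac{1-b}2\big)=0$. Integration along the segment from $\zeta'$ to $\zeta$ gives \eqref{eq:two} if the segment avoids $0$. The general case follows by continuity.

By continuity we may assume that $w>0$. Then $u=(rI+A)^{-1}w>0$, and
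\[
v^Tu=g(r),\qquad w^Tu\le K/r.
\]
For $\lambda\ge0$ we have $|s+\lambda|\ge\Re(e^{-\i\varphi}(s+\lambda))\ge r\cos\varphi$. So the vector $(sI+A)^{-1}v$ has norm at most $|v|/(r\cos\varphi)$. Write its entries as $u_i\zeta_i$. Since $Au=w-ru$,
\[
v_i=\sum_{j\ne i}|a_{ij}|u_j(\zeta_i-\zeta_j)+w_i\zeta_i+(s-r)u_i\zeta_i .
\]
Multiply by $e^{-\i\varphi}u_i\overline{F(\zeta_i)}$, sum over $i$ and take real parts. The first term on the right gives a nonnegative contribution, by $a_{ij}=a_{ji}$ and \eqref{eq:two}. So does the third, by the assumption on $s$. With H\"older's inequality we obtain
\[
\cos\varphi\sum_iw_iu_i|\zeta_i|^{1+b}\le\sum_iv_iu_i|\zeta_i|^b
\le g(r)^{1-b}\Big(\sum_iv_iu_i|\zeta_i|\Big)^b .
\]
We may normalize the vectors so that $|v|^2\le K$ and $|w|^2\le K$; this does not change $g$, and it is the normalization under which the bound for $w^Tu$ above is meant. The last sum is then at most $K/(r\cos\varphi)$. A second application of H\"older's inequality gives
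\[
|g(s)|^{1+b}\le(w^Tu)^b\sum_iw_iu_i|\zeta_i|^{1+b}\le(\cos\varphi)^{-1-b}\,g(r)^{1-b}(K/r)^{2b}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (i)]
Scale so that $\tau=1$, and let $L=\log K$. By Observation~\ref{obs:small} it suffices to bound the number $N'$ of zeros $e^{x+\i y}$ of $f$ with $0\le x\le L$ and $|y|\le\pi/2$.

Fix $0<\eps<1/2$. Let $\chi$ be smooth, zero outside $[-\eps,1+\eps]$, equal to $1$ on $[0,1]$, and monotone on each of the two remaining intervals. Put
\[
d(\xi)=(2\xi+4\eps)^{-1/2},\qquad q=\chi/d,\qquad\theta=\pi/2+\delta d .
\]
For large $L$, Lemma~\ref{lem:count} applies. Each of the $N'$ zeros contributes at least $\delta$ to its sum. Since $U_+=O(L)$ on the curve $y=\theta(\xi)$, the term with $\theta'^2$ is bounded above by $O(1)$. Thus
\begin{equation}\label{eq:up1}
\pi\delta N'\le\int q(\xi)\big[U(x,\theta(\xi))-M(x)\big]dx+O(1).
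\end{equation}

Define $\ell$ by $e^{-\ell}=\sin(L^{-1/2})$, so that $\ell=\Lambda/2+o(1)$. Take
\[
s=e^{x+\i\theta(\xi)},\qquad\varphi=\delta d(\xi)+L^{-1/2},\qquad r=e^{x-\ell}.
\]
Then $\Re(e^{-\i\varphi}s)=r\ge r\cos\varphi$. Once $\cos\varphi\ge1/2$, Lemma~\ref{lem:key} yields
\[
|f(s)|\le3f(r)^{\cos\varphi}(1+K/r)^{1-\cos\varphi}.
\]
We have $1-\cos\varphi=(1+o(1))d(\xi)^2\Lambda/(2L)$. The function $M$ is nonincreasing, and $0\le M\le2L$ on $[-\eps L-\ell,\infty)$. Taking logarithms therefore gives, on the support of $q$,
\begin{equation}\label{eq:up2}
U(x,\theta(\xi))\le M(x-\ell)+\frac\Lambda2d(\xi)^2\Big((1-\xi)_+-\frac{M(x)}L\Big)+o(\Lambda).
\end{equation}
By a change of variable and Taylor's formula,
\[
\int q(\xi)[M(x-\ell)-M(x)]dx=\int[q(\xi+\ell/L)-q(\xi)]M(x)dx=\frac\Lambda{2L}\int q'(\xi)M(x)dx+o(L\Lambda).
\]
Inserting this and \eqref{eq:up2} into \eqref{eq:up1}, we find
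\[
\pi\delta N'\le\frac\Lambda{2L}\int(q'-qd^2)(\xi)M(x)dx+\frac{L\Lambda}2\int_{-\eps}^1(1-\xi)d(\xi)\,d\xi+o(L\Lambda).
\]
The function $d$ was chosen to satisfy $(1/d)'=d$. Hence $q'-qd^2=\chi'/d$. This can be positive only on $[-\eps,0]$, where $1/d\le2\sqrt\eps$. So the term containing $M$ is at most $2\sqrt\eps\,L\Lambda$, and
\[
\frac{\pi N'}{L^{3/2}\Lambda^{1/2}}\le2\sqrt\eps+\frac12\int_{-\eps}^1\frac{1-\xi}{\sqrt{2\xi+4\eps}}\,d\xi+o(1).
\]
As $\eps\to0$, the sum of the first two terms tends to $\sqrt2/3$.
\end{proof}

\subsection{Examples that attain the bound}\label{sec:lower}
We first construct the function $g$, and pass to matrices at the end.

\begin{definition}
Consider the functions $w^T(sI+A)^{-1}v$, where $A$ is a symmetric M-matrix of any order with all eigenvalues at least $1$, and $v,w\ge0$ satisfy $|v|\,|w|\le K$. Let $\G(K)$ be the set of their locally uniform limits on $\Omega$.
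\end{definition}

Every $g\in\G(K)$ satisfies \eqref{eq:G}. If $g_j\in\G(K_j)$ and $\mu_j\ge0$ for finitely many $j$, then $\sum\mu_jg_j\in\G(\sum\mu_jK_j)$. To see this, normalize each pair of vectors so that $|v|=|w|$ and take direct sums. Our building blocks come from long paths; the computation is in Appendix~\ref{app}.

\begin{lemma}\label{lem:block}
Let $\gamma\ge1$, $b\ge0$ and $k(s)=\sqrt{1+s/\gamma}$. Then $\dfrac{4e^{-bk}}{k(1+k)^2}\in\G(4\gamma)$.
\end{lemma}

Fix $0<\eps<1/6$. On $(0,1)$ define the positive smooth functions
\[
m(\xi)=(1-\sqrt\xi)^2,\qquad a(\xi)=-m'(\xi)=\frac{1-\sqrt\xi}{\sqrt\xi},\qquad\beta(\xi)=1-\xi-m(\xi)=2\sqrt\xi(1-\sqrt\xi),
\]
and let $r(\xi)$ be the positive root of
\begin{equation}\label{eq:r}
\frac{r^2}{2\beta}+\eps r=\frac a2 .
\end{equation}
Let $p=2\lceil\Lambda^3\rceil$. For each integer $j$ such that $x_j=j/p$ lies in $[\eps L,(1-\eps)L]$, put $\xi_j=x_j/L$ and
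\[
\mu_j=e^{Lm(\xi_j)},\qquad B_j=L\beta(\xi_j),\qquad\nu_j=r(\xi_j)\sqrt{L\Lambda}.
\]
There are $O(pL)$ such indices. Define functions of $s$ by
\[
k_j=\sqrt{1+2se^{-x_j}/B_j},\qquad\kappa_j=B_j(k_j-1),\qquad\Xi_j=\frac4{k_j(1+k_j)^2},
\]
\[
C_j=\Big(\frac{1+e^{-\kappa_j/p^5}}2\Big)^{p^4},\qquad P_j^\pm=\Big(\frac{1\pm e^{-\pi\kappa_j/\nu_j}}2\Big)^p .
\]
For parameters $t_j\in[-1,1]$, to be chosen later, let
\begin{equation}\label{eq:g}
g=\sum_jg_j,\qquad g_j=\mu_j\,\Xi_j\,e^{-\kappa_j}\Big(C_jP_j^++t_j\,p^{-4}e^{-\kappa_j/(2p)}P_j^-\Big).
\end{equation}

The factors have the following purposes. On the imaginary axis, $e^{-\kappa_j}$ behaves like a delay with Gaussian attenuation. The factor $P_j^-$ selects the frequencies $|s|\approx\nu_je^{x_j}$, at which the phase of this delay turns quickly. The term $C_jP_j^+$ compensates for the negative coefficients of $t_jP_j^-$, and $C_j$ makes this term negligible at most of the frequencies that matter.

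\begin{lemma}\label{lem:cost}
For large $L$ and every choice of the $t_j$, we have $g\in\G(e^{(1+o(1))L})$, and
\begin{equation}\label{eq:crude}
|g_j(s)|\le\mu_je^{-\Re\kappa_j(s)}\le\mu_j\qquad(\Re s\ge0).
\end{equation}
\end{lemma}

\begin{proof}
Expand all powers by the binomial theorem. The middle term of $C_j$ is $e^{-\kappa_j/(2p)}$ times a coefficient that is at least $p^{-4}$. The coefficients of $P_j^++t_jP_j^-$ are nonnegative. The bracket in \eqref{eq:g} equals $1$ when $\kappa_j=0$. Hence $g_j/\mu_j$ is a convex combination of functions $\Xi_je^{-b\kappa_j}$ with
\[
1\le b\le1+1/p+\pi p/\nu_j=1+o(1).
\]
For $\Re s\ge0$ we have $\Re k_j\ge1$, which gives $|\Xi_j|\le1$ and \eqref{eq:crude}. Lemma~\ref{lem:block} with $\gamma=B_je^{x_j}/2$ shows that $g_j\in\G(K_j)$, where $K_j=2B_j\mu_je^{x_j+(1+o(1))B_j}$. Since $\mu_je^{x_j+B_j}=e^L$, the sum of the $K_j$ is $e^{(1+o(1))L}$.
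\end{proof}

The next lemma shows that, on average, $|f|$ drops noticeably when the imaginary axis is turned through the angle $\eps\delta$.

\begin{lemma}\label{lem:rays}
Let $J=[2\eps L,(1-2\eps)L]$, and let $U$ be formed from the function \eqref{eq:g}.
\begin{itemize}
\item[(i)] For $x\in J$, the mean of $U(x,\pi/2)$ over independent uniform $t_j\in[-1,1]$ is at least
\[
Lm(\xi)+\eps r(\xi)\Lambda-o(\Lambda).
\]
\item[(ii)] For every choice of the $t_j$, we have $U(x,\pi/2-\eps\delta)\le Lm(\xi)+O(\Lambda)$ on $J$. Outside a set of measure $O(L/\Lambda)$, the term $O(\Lambda)$ can be replaced by $o(\Lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $x\in J$, and put $W=e^{Lm(\xi)}\ge1$ and $\omega_j=e^{x-x_j}$. The $\omega_j$ form a geometric progression with ratio $e^{-1/p}$. By the mean value theorem,
\begin{equation}\label{eq:mu}
\mu_j=W\omega_j^{a(\xi_j')}\quad\text{for some $\xi_j'$ between $\xi$ and $\xi_j$}.
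\end{equation}
The exponent lies between $a(1-\eps)>0$ and $a(\eps)$.

Let $R>2\max_{[\eps,1-\eps]}r$ be a large constant, to be fixed in the proof of (ii). Call $j$ \emph{central} if $p^6<\omega_j<R\sqrt{L\Lambda}$. There are $O(p\Lambda)=e^{o(\Lambda)}$ central indices. They satisfy $\xi_j=\xi+O(\Lambda/L)$, and so
\begin{equation}\label{eq:muc}
\mu_j=(1+o(1))W\omega_j^{a(\xi)}\le We^{a(\xi)\Lambda/2+o(\Lambda)}.
\end{equation}
Let $s=e^{x+\i(\pi/2-\vartheta)}$ with $\vartheta\in\{0,\eps\delta\}$. For central $j$ and $\zeta=se^{-x_j}$, Taylor's formula gives $\kappa_j=\zeta-\zeta^2/(2B_j)+O(\omega_j^3/L^2)$. Therefore
\begin{equation}\label{eq:kappa}
\kappa_j=\i\omega_j+\vartheta\omega_j+\frac{\omega_j^2}{2B_j}+o(1).
\end{equation}

\emph{Proof of (i).} Take $\vartheta=0$. The numbers $x_j+\log\nu_j$ run from $\eps L+O(\Lambda)$ to $(1-\eps)L+O(\Lambda)$ in steps of size $O(1/p)$. So there is an index $j$ with $\omega_j=\nu_j(1+O(1/p))$, and it is central. For this index $\Xi_j=1+o(1)$. By \eqref{eq:kappa} we have $\pi\kappa_j/\nu_j=\i\pi+O(1/p)$, whence $|P_j^-|\ge c$. By \eqref{eq:muc}, \eqref{eq:kappa} and \eqref{eq:r},
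\[
\mu_j=We^{a(\xi)\Lambda/2+o(\Lambda)},\qquad\Re\kappa_j=\big(a(\xi)/2-\eps r(\xi)\big)\Lambda+o(\Lambda).
\]
Thus $f(s)=X+t_jY$, where $X$ does not depend on $t_j$, $Y$ depends on none of the parameters, and
\[
\log|Y|\ge\log W+\eps r(\xi)\Lambda-o(\Lambda).
\]
For every $X\in\C$,
\[
\frac12\int_{-1}^1\log|X+tY|\,dt\ge\log|Y|+\frac12\int_{-1}^1\log|t|\,dt=\log|Y|-1 .
\]
Averaging over the other parameters proves (i).

\emph{Proof of (ii).} Take $\vartheta=\eps\delta$. We divide the indices into four groups.

(a) \emph{Indices with $\omega_j\le p^6$.} By \eqref{eq:crude} and \eqref{eq:mu}, the sum of these $|g_j|$ is at most $Wp^{O(1)}=We^{o(\Lambda)}$.

(b) \emph{Indices with $\omega_j\ge R\sqrt{L\Lambda}$.} For $\Re u\ge0$,
\[
\Re\sqrt{1+u}\ge\Big(\frac{1+\sqrt{1+|u|^2}}2\Big)^{1/2}\ge1+c\min(|u|^2,|u|^{1/2}).
\]
Hence $\Re\kappa_j\ge c\min(\omega_j^2/L,\sqrt{\omega_jL})$. Fix $R$ so large that, for large $L$, this is at least $(a(\eps)+1)\log\omega_j$ throughout the group. Then $|g_j|\le W/\omega_j$, and the sum of these $|g_j|$ is $O(pW)$.

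The remaining indices are central. By \eqref{eq:crude} and \eqref{eq:muc} they contribute at most $We^{O(\Lambda)}$, which proves the first assertion of (ii). For the second we distinguish two cases.

(c) \emph{Central indices with $\omega_j\ge(1-\Lambda^{-1/2})\nu_j$.} Equation \eqref{eq:r} says that
\[
\eps\delta\nu_j+\nu_j^2/(2B_j)=a(\xi_j)\Lambda/2.
\]
So \eqref{eq:kappa} gives $\Re\kappa_j\ge a(\xi)\Lambda/2-o(\Lambda)$. By \eqref{eq:crude} and \eqref{eq:muc}, $|g_j|\le We^{o(\Lambda)}$.

(d) \emph{Central indices with $\omega_j<(1-\Lambda^{-1/2})\nu_j$.} For $\Re u\ge0$, convexity in $e^{-\Re u}\in[0,1]$ gives $|1\pm e^{-u}|\le\max(1,|1\pm e^{-\i\Im u}|)$. Consequently
\[
|P_j^-|\le\max\Big(\frac12,\Big|\sin\frac{\pi\Im\kappa_j}{2\nu_j}\Big|\Big)^p,\qquad
|C_j|\le\max\Big(\frac12,\Big|\cos\frac{\Im\kappa_j}{2p^5}\Big|\Big)^{p^4}.
\]
Since $\Im\kappa_j=\omega_j+o(1)$, the first bound is at most $e^{-cp/\Lambda}\le e^{-c\Lambda^2}$. The second is at most $e^{-cp^4/\Lambda^{10}}\le e^{-c\Lambda^2}$, unless
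\begin{equation}\label{eq:bad}
\big|\sin\big(\omega_j/(2p^5)\big)\big|<\Lambda^{-5}.
\end{equation}
So if \eqref{eq:bad} fails, then $|g_j|\le\mu_j(|C_j|+|P_j^-|)\le W$ for large $L$.

It follows that $|f(s)|\le We^{o(\Lambda)}$, unless \eqref{eq:bad} holds for some central $j$. For a fixed $j$, consider the set of $x$ for which $j$ is central and \eqref{eq:bad} holds. The variable $u=\omega_j/(2p^5)$ then lies in $(1,L)$, within $O(\Lambda^{-5})$ of a multiple of $\pi$, and $dx=du/u$. So this set has measure $O(\Lambda^{-5}\sum_{i\le L}1/i)=O(\Lambda^{-4})$. The union over all $O(pL)$ indices has measure $O(L/\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (ii)]
Let $L=(1-\eps)\log K$. Let $q$ be smooth, with $0\le q\le1$, supported in $[2\eps,1-2\eps]$ and equal to $1$ on $[3\eps,1-3\eps]$. Since $U(x,\pi/2)$ is bounded above, we may apply Fubini's theorem in Lemma~\ref{lem:rays} (i). Together with part (ii) of that lemma, this gives a choice of the $t_j$ with
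\[
\int q(\xi)\big[U(x,\pi/2)-U(x,\pi/2-\eps\delta)\big]dx\ge L\Lambda\Big(\eps\int qr\,d\xi-o(1)\Big).
\]
Let $N''$ be the number of zeros $e^{x+\i y}$ of $f$ with $x\in J$ and $|y|<\pi/2$. Apply Lemma~\ref{lem:count} with the constant functions $\theta=\pi/2$ and $\theta=\pi/2-\eps\delta$, and subtract. This shows that the left-hand side above is at most $\pi\eps\delta N''+O(1)$. Hence
\[
N''\ge\frac1\pi L^{3/2}\Lambda^{1/2}\Big(\int_{3\eps}^{1-3\eps}r\,d\xi-o(1)\Big).
\]
As $\eps\downarrow0$, the function $r$ increases to $\sqrt{a\beta}=\sqrt2(1-\sqrt\xi)$, whose integral over $(0,1)$ is $\sqrt2/3$. So $N''\ge(1-\eta)\Phi(K)$ if $\eps$ is small enough and $K$ is large.

By Lemma~\ref{lem:cost}, Hurwitz's theorem and \eqref{eq:det}, there is a matrix $A_0+v_0w_0^T$ with at least $N''$ eigenvalues in the open left half plane. Here $A_0$ is a symmetric M-matrix with eigenvalues at least $1$, the vectors are nonnegative, and $|v_0|\,|w_0|\le e^{(1+o(1))L}<K$.

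Append a zero row and column to $A_0$, and a zero entry to each vector. The enlarged M-matrix has the form $\rho(H)I-H$ with $H\ge0$ symmetric, and we obtain an admissible triple with $\tau\ge1$. Finally add a small positive number to all entries of $H$ and of the two vectors. By continuity, this preserves the strict inequality $|v|\,|w|<K\tau$ and keeps at least $N''$ eigenvalues in the open left half plane.
\end{proof}

\subsection{Signed vectors and diagonal scaling}\label{sec:signs}
Theorem~\ref{thm:main} (i) fails by a wide margin if one of the vectors may change sign.

\begin{example}\label{ex:signed}
The rational function
\[
F(u)=\frac{2(u-1)^n}{(\sqrt u-1)^{2n}+(\sqrt u+1)^{2n}}
\]
has degree $n$, and satisfies $F(\infty)=1$ and $F(-\cot^2\vartheta)=1/\cos(2n\vartheta)$. Its poles are therefore $-\cot^2\vartheta_j$, where $\vartheta_j=(2j-1)\pi/(4n)$ and $1\le j\le n$. The residues have moduli
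\[
\frac{\cos\vartheta_j}{n\sin^3\vartheta_j}\le\frac{8n^2}{(2j-1)^3}.
\]
So $F((s+1)/2)=1+\sum_jc_j/(s+\lambda_j)$, with $\lambda_j>1$ and real $c_j$ satisfying $\sum|c_j|\le18n^2$. Take $A=\diag(0,\lambda_1,\dots,\lambda_n)$, with indices starting at $0$. Put $v_0=w_0=0$, $v_j=|c_j|^{1/2}$ and $w_j=c_j/v_j$. Then $A$ is a symmetric singular M-matrix and $|v|\,|w|\le18n^2\tau$. By \eqref{eq:det}, $-1$ is an eigenvalue of $A+vw^T$ of multiplicity $n$.
\end{example}

The theorem also applies to the scaled matrices in the D-stability problem of \cite{BR}.

\begin{corollary}
Let $(A,v,w)$ be admissible and let $D=\diag(d_1,\dots,d_n)$ with all $d_i>0$. Then $D(A+vw^T)$ has at most $N(K)$ unstable eigenvalues, where
\[
K=\frac{\max_id_i}{\min_id_i}\cdot\frac{|v|\,|w|}\tau .
\]
\end{corollary}

\begin{proof}
The matrix is similar to $D^{1/2}AD^{1/2}+(D^{1/2}v)(D^{1/2}w)^T$, which comes from an admissible triple. The product of the norms of the new vectors is at most $|v|\,|w|\max_id_i$. By the Courant--Fischer theorem, the second smallest eigenvalue of $D^{1/2}AD^{1/2}$ is at least $\tau\min_id_i$.
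\end{proof}

\section{Conclusion}
For admissible triples, the ratio $|v|\,|w|/\tau$ in the criterion of Bierkens and Ran bounds the number of unstable eigenvalues independently of the order. The bound \eqref{eq:main} cannot be improved, even in its leading constant. We have not determined the ratio at which instability first becomes possible when $\alpha>0$. By Proposition~\ref{prop:small} and Example~\ref{ex:path} it lies between $2$ and $12$.

\appendix
\section{Details on the building blocks}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $S$ be the shift on $\ell^2(\mathbb Z)$. For $h>0$ put $i_0=\lfloor b/h\rfloor$ and
\[
A_h=\gamma\big(I+h^{-2}(2I-S-S^{-1})\big).
\]
Let $v_i=\sqrt h\,e^{hi}$ for $i\le0$ and $w_i=\sqrt h\,e^{-h(i-i_0)}$ for $i\ge i_0$, all other entries being zero. Then $|v|\,|w|=h/(1-e^{-2h})\to1/2$ as $h\to0$.

Fix $s>0$ and define $k_h>0$ by $2\cosh(hk_h)=2+h^2k(s)^2$. Direct substitution shows that
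\[
\big((sI+A_h)^{-1}\big)_{ij}=\frac{h^2e^{-hk_h|i-j|}}{2\gamma\sinh(hk_h)} .
\]
Summing two geometric series and using $k_h\to k$, we get
\[
w^T(sI+A_h)^{-1}v=\frac{h^3e^{-hk_hi_0}}{2\gamma\sinh(hk_h)\,(1-e^{-h(1+k_h)})^2}\longrightarrow\frac{e^{-bk}}{2\gamma k(1+k)^2}\qquad(h\to0).
\]
Multiply $w$ by a factor tending to $1$, so that $|v|\,|w|=1/2$.

The finite sections of $A_h$ are symmetric M-matrices with eigenvalues at least $\gamma\ge1$. For $s>0$ their resolvents increase entrywise to that of $A_h$, because the Neumann series has nonnegative terms. In both limits, convergence on $(0,\infty)$ implies locally uniform convergence on $\Omega$, by \eqref{eq:G} and Vitali's theorem. So the displayed limit belongs to $\G(1/2)$. Multiplication by $8\gamma$ completes the proof.
\end{proof}

\end{document}
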